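# ON THE NUMBER OF JOBS LEFT UNASSIGNED IN GENERALIZED ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benders and van Nunen showed that a basic solution of the relaxed generalized assignment problem with $m$ machines splits at most $m$ of the $n$ jobs. In a feasible instance with non-negative costs, all but $m$ jobs can therefore be placed in polynomial time without exceeding any capacity or the optimal cost. We ask whether an efficient method can leave fewer. For such instances with $n\le km$, $k\ge1$, we give a deterministic polynomial-time algorithm that leaves at most $m-\lfloor\alpha m/k^9\rfloor$ jobs. On the other hand, for every large fixed $k$ it is NP-hard to leave at most $m-m/(\ln k)^{\alpha'}$ jobs. Here $\alpha,\alpha'>0$ are absolute constants. So the bound $m$ can be improved by a constant factor whenever $n/m$ is bounded but, unless P = NP, by no constant factor in general.

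**Key words** generalized assignment, unassigned jobs, configuration relaxation, additive approximation, hardness of approximation.

## 1. INTRODUCTION

Large assignment problems with capacities are often solved in two stages. A linear program places most of the jobs, and a heuristic or a planner deals with the rest. Benders and van Nunen [4] justified this practice by showing that no more jobs reach the second stage than there are machines. They also pointed to the lack of a theory on forcing more integrality through extra constraints or variables.

This raises the question whether their bound is a feature of one relaxation or a limit on every efficient first stage. How many jobs must a polynomial-time method leave unassigned, if it may not exceed any capacity?

We will show that the answer depends on the average number of jobs per machine. If this average is bounded, a constant fraction of the $m$ jobs can be saved, whatever the job sizes. As the average grows, the fraction that can be guaranteed tends to zero, unless P = NP.

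The later rounding methods of [12] and [16] also lose up to one job per machine when capacities are strict. Another line of work assigns a fraction $1-1/e$ of the optimal number of jobs, see [10], [14], or very slightly more, see [9]. A larger fraction is obtained in [5] by enlarging the capacities by one half. For $n\ge3m$ all these fractions allow more than $m$ jobs to be lost, and to our knowledge $m$ has remained the best general bound in that range. Maximizing the number of assigned jobs is known to be APX-hard [14], which does not determine the coefficient of $m$. For recent hardness results with general profits, see [18].

Section 2 gives the algorithm, in which the counting argument of [4] is used once more. Section 3 gives the hardness result. The last section shows what can be expected from the relaxation we use, and what remains open.

## 2. THE NUMBER OF UNASSIGNED JOBS WHEN THERE ARE FEW JOBS PER MACHINE

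Job $j$ has size $a_{ij}>0$ and cost $c_{ij}\ge0$ on machine $i$. Machine $i$ has capacity $b_i\ge0$, and there is a budget $B\ge0$. All data are rational. A *partial assignment* is a 0-1 solution of

$$(1)\qquad \sum_j a_{ij}x_{ij}\le b_i\qquad i=1,\dots,m,$$

$$(2)\qquad \sum_i x_{ij}\le1\qquad j=1,\dots,n,$$

$$(3)\qquad \sum_{i,j}c_{ij}x_{ij}\le B.$$

Write $|x|=\sum_{i,j}x_{ij}$, and let $n^*$ be the largest value of $|x|$ over all partial assignments. If the generalized assignment problem has a solution of cost at most $B$, then $n^*=n$.

A *configuration* of machine $i$ is a set $C$ of jobs, possibly empty, with $\sum_{j\in C}a_{ij}\le b_i$. The *configuration relaxation* chooses a probability distribution $\mu_i$ on the configurations of each machine. Its means $x_{ij}=\mu_i\{C:j\in C\}$ must satisfy (2) and (3), and $|x|$ is maximized.

**Theorem 1**

*There are an absolute constant $\alpha>0$ and a deterministic polynomial-time algorithm which, for every instance, finds a partial assignment of at least*

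$$n^*-m+\left\lfloor\frac{\alpha m}{\rho^9}\right\rfloor$$

*jobs, where $\rho=\max(1,n^*/m)$.*

**Proof**

We first measure the rounding loss of each machine by a number that is at most 1. We then show that a machine with few jobs can bring this number below 1 by a small change of its distribution. The other machines must absorb the change, which may cost them far more than is gained. However, their losses have a bound that is linear in a fixed range. By combining changes with opposite changes, we stay in that range and make the linear terms cancel.

*Step 1. The rounding loss of a machine.*

When a single machine is considered we omit its index and number the jobs so that $a_1\ge\dots\ge a_n$. Put $\Delta_t=a_t-a_{t+1}$, with $a_{n+1}=0$. For a row $y\ge0$, capitals denote partial sums: $Y_t=y_1+\dots+y_t$. The load of $y$ is

$$\sum_ja_jy_j=\sum_t\Delta_tY_t .$$

A *profile* is a vector $p$ of non-negative integers with $\sum_t\Delta_tp_t\le b$. For $\theta\ge0$, we say that $y$ has *excess at most* $\theta$ if some profile satisfies $Y_t\le p_t+\theta$ for all $t$. This property is preserved when entries of $y$ decrease. A row of load at most $b$ has excess at most 1, since we can take $p_t=\lfloor Y_t\rfloor$.

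The following is a form of the rounding of Shmoys and Tardos [16].

**Lemma 1** *Let $y\ge0$ satisfy (2) and (3). Suppose that profiles are given which show that row $i$ has excess at most $\theta_i$, for each $i$. Then a partial assignment of at least $N=\lfloor|y|-\sum_i\theta_i\rfloor$ jobs can be found in polynomial time.*

*Proof.* Assume $N>0$. Remove mass $\theta_i$ from row $i$, starting with its largest jobs, or remove the whole row if its mass is smaller. The partial sums are now bounded by the profiles. Scale down to total mass $N$.

The result is a flow of value $N$ and cost at most $B$ in the following network. The source has an arc of capacity 1 to each job. The $t$-th job $j$ in the order of machine $i$ has an arc of cost $c_{ij}$ to a node $(i,t)$. The arc from $(i,t)$ to $(i,t+1)$ has the $t$-th entry of the profile of $i$ as its capacity, and all nodes $(i,n+1)$ are identified with the sink.

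An integral minimum cost flow of value $N$ satisfies (2) and (3). It satisfies (1) because $\Delta_t\ge0$. ∎

Applied to an optimal solution of the linear relaxation of (1)-(3), the lemma gives at least $n^*-m$ jobs. We call this the *standard solution*.

*Step 2. Solving the configuration relaxation.*

We use the ellipsoid method with approximate separation, as in [10]. The dual problem minimizes $\sum_i\xi_i+\sum_j\zeta_j+\lambda B$ over non-negative variables, subject to

$$\xi_i\ge\sum_{j\in C}(1-\zeta_j-\lambda c_{ij})$$

for all $i$ and all configurations $C$ of $i$. For $T=1,\dots,n$, search for a dual solution of value at most $T-\frac12$. Separate by means of the knapsack approximation scheme [11], with relative error $1/(4n)$.

If no violated constraint is found at some point, dividing $\xi$ by $1-1/(4n)$ gives a feasible dual solution of value less than $T$. For $T=n^*$ this is impossible. In that run the method therefore proves infeasibility from polynomially many configurations, and the primal problem restricted to these has value greater than $n^*-\frac12$. (The case $n^*=0$ is trivial.)

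Keeping the best solution found, we obtain distributions $\mu_i$ of polynomial support whose means $x$ satisfy $v:=|x|\ge n^*-\frac12$. Put

$$k=\max(1,\lceil v/m\rceil),\qquad K=10^4k^2,\qquad\tau=\frac{3k}{K},\qquad\gamma=\frac1{32k^2K}.$$

Lemma 1 gives $v<n^*+m+1$, so $k\le4\rho$.

*Step 3. A range in which the loss is linear.*

Consider the row $x$ of one machine. If $X_n\ge\frac12$, let $t^*$ be the first index with $X_{t^*}\ge\frac12$. Put $A=a_{t^*}$ and $\pi_j=\min(1,a_j/A)$, and define three linear forms:

$$\varphi^0(f)=\sum_j\pi_jf_j,\qquad\varphi^1(f)=\sum_{j<t^*}f_j,\qquad\varphi^2(f)=\sum_{j\le t^*}f_j .$$

If $X_n<\frac12$, put $A=0$ and $\pi_j=1$, define $\varphi^0$ as above, and let $\varphi^1=\varphi^2=0$. In all cases the coefficient of $f_j$ in each form lies in $[0,\pi_j]$.

**Lemma 2** *Let $y\ge0$ and $|\varphi^e(y-x)|\le\frac14$ for $e=0,1,2$. Then $y$ has excess at most $1+\varphi^0(y-x)$.*

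*Proof.* Let $u=\varphi^0(y-x)$. If $X_n<\frac12$, then $Y_n=X_n+u$ and the zero profile suffices.

Otherwise take $p_t=\max(0,\lceil Y_t-1-u\rceil)$. For $t<t^*$ we have $Y_t\le\frac34\le1+u$, so $p_t=0$. For $t\ge t^*$ we have $Y_t\ge\frac14\ge u$, so $p_t\le Y_t-u$. Hence

$$\sum_t\Delta_tp_t\le\sum_{t\ge t^*}\Delta_t(Y_t-u)=A\varphi^0(y)-Au=A\varphi^0(x)\le\sum_ja_jx_j\le b.\qquad∎$$

*Step 4. A small change that reduces the loss.*

**Lemma 3** *Let a machine have distribution $\mu$ and mean $x$, with $X_n\le2k$. One can compute a vector $d$ such that*

- *(i) $x+zd$ is non-negative and has load at most $b$ for all $z\in[-1,1]$;*
- *(ii) $|d_j|\le\min(x_j,1-x_j,\tau)$ for all $j$;*
- *(iii) $\sum_j\pi_j|d_j|\le4k\tau$;*
- *(iv) $x+d$ has excess at most $1-\gamma$, with an explicit profile.*

*Proof.* If $b\ge2kA$, then $p_t=\max(0,\lceil X_t-\frac12\rceil)$ is a profile. Indeed, it is zero when $X_n<\frac12$, and otherwise it is zero before $t^*$ and at most $2k$ from there on. So $d=0$ will do.

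Assume $b<2kA$. It suffices to find a distribution $\mu^+\le2\mu$, at total variation distance at most $\tau$ from $\mu$, whose mean $x^+$ has excess at most $1-\gamma$. To see this, put $d=x^+-x$. Every $\mu+z(\mu^+-\mu)$ with $|z|\le1$ is a distribution on configurations, which together with the distance bound gives (i) and (ii). Moreover $\sum_ja_j|d_j|\le2\tau b$, which gives (iii).

Let $\mu^0$ be $\mu$ conditioned on $|C|\le K$. This removes probability at most $2k/K$ and does not increase the mean number of jobs. Denote the partial sums of its mean by $X^0_t$, and put

$$p_t=\left\lfloor X^0_t+\frac1{4k}\right\rfloor\in\{0,\dots,2k\}.$$

If $p$ is a profile, take $\mu^+=\mu^0$, which has excess at most $1-1/(4k)$. So suppose that

$$D:=\sum_t\Delta_tp_t-b>0 .$$

Let $Z_t=|C\cap\{1,\dots,t\}|$, and let $E_t$ be the event $Z_t<p_t$. Call $t$ *rare* if $\mu^0(E_t)\le2\gamma$. Events $E_t$ with the same value of $p_t$ are nested, and those with $p_t=0$ are empty. The union of the events $E_t$ over all rare $t$ therefore has probability at most $4k\gamma$.

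Let $\mu^1$ be $\mu^0$ conditioned on the complement of this union. Since $0\le Z_t\le K$,

$$(4)\qquad |X^1_t-X^0_t|\le4k\gamma K=\frac1{8k}.$$

Let $\Lambda=\{t:X^1_t<p_t\}$. No index in $\Lambda$ is rare, and none has $p_t=0$. By (4), $p_t-X^1_t\le1/(2k)$ for all $t$. The mean of $\mu^1$ has load at most $b$, so

$$D\le\sum_t\Delta_t(p_t-X^1_t)\le\frac1{2k}\sum_{t\in\Lambda}\Delta_t .$$

Consequently there is an $r\in\{1,\dots,2k\}$ for which $\Lambda_r=\{t\in\Lambda:p_t=r\}$ satisfies $\sum_{t\in\Lambda_r}\Delta_t\ge D$. Lowering $p$ by one on $\Lambda_r$ gives a profile $p'$.

Let $t'=\max\Lambda_r$, let $\nu$ be $\mu^0$ conditioned on $E_{t'}$, and put

$$\mu^+=(1-\gamma)\mu^1+\gamma\nu .$$

For $t\in\Lambda_r$ we have $Z_t\le r-1$ on $E_{t'}$, so

$$X^+_t\le(1-\gamma)r+\gamma(r-1)=p'_t+1-\gamma .$$

For all other $t$, (4) and $\gamma(K+1)\le1/(8k)$ give

$$X^+_t\le X^0_t+\frac1{8k}+\gamma K<p_t+1-\frac1{8k}+\gamma K\le p'_t+1-\gamma .$$

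Since $t'$ is not rare, $\gamma\nu\le\mu^0/2$. Hence

$$\mu^+\le\left(\frac1{1-4k\gamma}+\frac12\right)\frac{\mu}{1-2k/K}\le2\mu .$$

Finally, the distance from $\mu$ to $\mu^+$ is at most $2k/K+4k\gamma+\gamma\le\tau$. ∎

*Step 5. Absorbing the changes.*

Let $M$ be the set of machines with $\sum_jx_{ij}\le2k$. Since $v\le km$, we have $|M|\ge m/2$. For $i\in M$ take the row $d_i$ from Lemma 3, and for $i\notin M$ put $d_i=0$.

Fix for the moment a set $S\subseteq M$. The machines in $S$ will make changes, and all other machines will absorb them. For each job put

$$\chi_j=\sum_ix_{ij},\qquad\sigma_j=\sum_{i\in S}x_{ij},\qquad r_j=\sum_i|d_{ij}|,\qquad s_j=\sum_{i\in S}|d_{ij}| .$$

For $h\notin S$ define weights $w_{hj}$ by the first of the following rules that applies:

- (a) if $s_j=0$ or $\chi_j\le\frac12$, then $w_{hj}=0$;
- (b) if $s_j\le r_j/2$, then $w_{hj}=|d_{hj}|/(r_j-s_j)$;
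- (c) otherwise $w_{hj}=x_{hj}/\max(s_j,\chi_j-\sigma_j)$.

For $z\in[-1,1]^S$ define

$$(5)\qquad y_{ij}=x_{ij}+z_id_{ij}\quad(i\in S),\qquad y_{hj}=x_{hj}-w_{hj}\sum_{i\in S}z_id_{ij}\quad(h\notin S).$$

Each rule gives $s_jw_{hj}\le x_{hj}$, so $y\ge0$.

Under rule (a), job $j$ satisfies (2), because $s_j\le\chi_j$. Under rule (b) the weights sum to 1, so $\sum_iy_{ij}=\chi_j$. Under rule (c) the part of the change that is not absorbed is at most $\max(0,s_j-\chi_j+\sigma_j)$, so $\sum_iy_{ij}\le\max(\chi_j,\sigma_j+s_j)$. The total violation of (2) is therefore at most

$$U=\sum_j\max(0,\sigma_j+s_j-1).$$

We measure the effect of $i\in S$ on the absorbing machines by

$$\Gamma_i=\sum_j|d_{ij}|\sum_{h\notin S}w_{hj}\pi_{hj},$$

and put $S'=\{i\in S:\Gamma_i\le1/48\}$.

**Lemma 4** *In polynomial time one can find $S$ such that*

$$\frac\gamma2|S'|-U\ge G:=\frac{\gamma^2m}{2048k}.$$

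*Proof.* Let $\delta$ be a power of $\frac12$ with $\gamma/(128k)\le\delta\le\gamma/(64k)$. Note that $\delta\le\tau/4$. Put the members of $M$ into $S$ pairwise independently, each with probability $\delta$. Random affine functions over a field of characteristic 2 provide a sample space of polynomial size, which can be searched completely. So it suffices to prove the inequality in expectation.

We first estimate $\sum_{i\in S}\Gamma_i=\sum_js_j\sum_{h\notin S}w_{hj}\pi_{hj}$. Under rule (b), job $j$ contributes at most $(2s_j/r_j)\sum_h|d_{hj}|\pi_{hj}$. We have $\mathbb E s_j=\delta r_j$. By Lemma 3(iii), the expected total of these contributions is at most $8\delta k\tau|M|$.

Under rule (c), job $j$ contributes at most $s_j$, and $s_j>r_j/2$. At most three machines have $|d_{ij}|>r_j/4$, and each of these has $|d_{ij}|\le\tau$. For any other $i\in M$, Markov's inequality and pairwise independence give

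$$\Pr(s_j>r_j/2\mid i\in S)\le\frac{\delta r_j}{r_j/4}=4\delta .$$

As $r_j\le1$, the expected contribution of job $j$ under rule (c) is at most $3\delta\tau+4\delta^2\le4\delta\tau$. Only jobs with $\chi_j>\frac12$ come under this rule, and there are at most $2km\le4k|M|$ of them.

Altogether $\mathbb E\sum_{i\in S}\Gamma_i\le24\delta k\tau|M|$. Since $k\tau=3\cdot10^{-4}$,

$$(6)\qquad\mathbb E|S'|\ge\delta|M|-48\cdot24\,\delta k\tau|M|\ge\frac{\delta|M|}2\ge\frac{\delta m}4 .$$

To estimate $U$ we use the following inequality, in which the sum runs over ordered pairs:

$$(7)\qquad\max(0,\sigma_j+s_j-1)\le4\sum_{i,i'\in S,\ i\ne i'}x_{ij}x_{i'j}.$$

If $\sigma_j\le\frac12$, the left side is zero, since $s_j\le\sigma_j$. Otherwise let $\bar x=\max_{i\in S}x_{ij}$. Lemma 3(ii) gives $s_j\le(1-\bar x)+(\sigma_j-\bar x)$, so the left side is at most $2(\sigma_j-\bar x)$. The sum on the right is at least $\sigma_j(\sigma_j-\bar x)$. This proves (7).

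It follows that $\mathbb EU\le4\delta^2\sum_j\chi_j^2\le4\delta^2km$. Together with (6),

$$\mathbb E\left[\frac\gamma2|S'|-U\right]\ge\frac{\gamma\delta m}8-4\delta^2km\ge\frac{\gamma\delta m}{16}\ge G.\qquad∎$$

*Step 6. Choosing the signs.*

Fix $S$ as in Lemma 4 and put $z_i=0$ for $i\in S\setminus S'$. By (5), the quantities $\varphi^e_h(y_h-x_h)$, for $h\notin S$ and $e=0,1,2$, are the entries of a vector $Vz$, where $z\in[-1,1]^{S'}$. The absolute values in column $i$ of $V$ sum to at most $3\Gamma_i\le1/16$. We also impose two homogeneous linear equations on $z$:

$$(8)\qquad\sum_{i,j}c_{ij}(y_{ij}-x_{ij})=0,\qquad|y|-|x|=\sum_{h\notin S}\varphi^0_h(y_h-x_h).$$

We claim that one can find a solution $z$ of (8), with all but at most three coordinates equal to $\pm1$, such that every entry of $Vz$ is at most $\frac14$ in absolute value. The argument is that of Beck and Fiala [3], and amounts to repeated counting of basic variables.

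Start from $z=0$. Let $F$ be the current set of coordinates with $|z_i|<1$. Call a row of $V$ *large* if its absolute values in the columns $F$ sum to more than $\frac18$. While $|F|\ge4$, fix the coordinates outside $F$, and move to a vertex of the polytope defined by the bounds $|z_i|\le1$, the equations (8), and the requirement that all large rows have value zero.

This polytope contains the current point, since a large row has been large at all earlier stages. There are fewer than $|F|/2$ large rows, hence fewer than $|F|$ equations. At the vertex, therefore, a further coordinate equals $\pm1$. A row has value zero at the first moment at which it is not large, and afterwards it changes by at most $2\cdot\frac18$. This proves the claim.

Replacing $z$ by $-z$ if necessary, we have $z_i=1$ for at least $(|S'|-3)/2$ machines. These machines have excess at most $\theta_i=1-\gamma$, by Lemma 3(iv). The other machines of $S$ have excess at most $\theta_i=1$, by Lemma 3(i). A machine $h\notin S$ has excess at most $\theta_h=1+\varphi^0_h(y_h-x_h)$, by Lemma 2. By (8), $y$ satisfies (3) and

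$$|y|-\sum_i\theta_i\ge v-m+\frac\gamma2(|S'|-3).$$

Decrease entries of $y$, by at most $U$ in total, until (2) holds. Lemma 1 now gives a partial assignment whose number of jobs is at least

$$(9)\qquad v-m+G-\frac{3\gamma}2-1\ \ge\ n^*-m+G-2 .$$

Here $G\ge4\cdot10^{-15}m/k^9\ge10^{-20}m/\rho^9$. Take $\alpha=10^{-21}$ and $g=\lfloor\alpha m/\rho^9\rfloor$. If $g\ge1$, then $G-2\ge10g-2\ge g$. If $g=0$, the standard solution suffices. The algorithm returns the better of the two solutions. This completes the proof of Theorem 1. ∎

Only the average number of jobs per machine enters the bound. Individual machines may hold any number of jobs.

For a feasible generalized assignment problem the optimal cost need not be known. Scale the costs to integers, and call a run successful if it leaves at most $m-\lfloor\alpha m/\max(1,n/m)^9\rfloor$ jobs. Every budget at or above the optimal cost is successful. Bisection finds a successful integer $B$ such that $B=0$ or $B-1$ is unsuccessful, and such a $B$ is at most the optimal cost.

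## 3. THE NUMBER OF UNASSIGNED JOBS WHEN THERE ARE MANY JOBS PER MACHINE

We now consider instances with two kinds of jobs. A large job fills any machine completely. A small job takes almost no space, but fits only on certain machines. If all jobs are to be placed, the machines without a large job must form a vertex cover of a hypergraph. Large jobs are used to block machines in a similar way in [12] and [18].

Dinur, Guruswami, Khot and Regev [7] showed that it is hard to distinguish hypergraphs with a very small cover from those in which every cover contains almost all vertices. We need such a gap with an explicit bound on the number of edges per vertex. We obtain it from a covering construction in the manner of Lund and Yannakakis [13], combined with expander walks as in [1]. For a related amplification, see [17].

Two known results are used.

*Label cover.* An instance consists of a $d$-regular bipartite graph, a label set $\Sigma$, and a map $f_e:\Sigma\to\Sigma$ for each edge $e=(u,u')$. A labelling satisfies $e$ if $f_e$ maps the label of $u$ to the label of $u'$. There is a constant $C_0$ such that, for each fixed $\eta\in(0,\frac12)$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\eta$ can, even when $d,|\Sigma|\le\eta^{-C_0}$. This follows from [2] and [15], applied to the regular instances of [8]. The degrees on the two sides are made equal by copying vertices, and the label sets by adding redundant labels.

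*Expanders.* There is a constant $d_0$ such that, for every $N$, one can construct in time polynomial in $N$ a $d_0$-regular multigraph on $N$ vertices whose transition matrix has all eigenvalues but the first in $[-\frac12,\frac12]$. One may take a fixed power of the graphs in [6, Section 2].

**Theorem 2**

*There is an absolute constant $C_1$ such that, for every fixed $\varepsilon\in(0,\frac12)$, it is NP-hard to distinguish the following cases for instances with $n\le\exp(\varepsilon^{-C_1})\,m$:*

- *(a) all jobs can be assigned;*
- *(b) every partial assignment leaves more than $(1-2\varepsilon)m$ jobs unassigned.*

*This holds even if all costs are zero, all capacities are equal, and the sizes that do not exceed the capacity take only two values.*

**Proof**

Put $g=4/\varepsilon^2$, and take a label cover instance with $\eta=1/(200g^2)$. By adding redundant labels, assume that $\ell=|\Sigma|\ge4/\varepsilon$. Let $\Omega$ be the set of all pairs (vertex, label). For each edge $e=(u,u')$ and each $X\subseteq\Sigma$, form the non-empty set

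$$H(e,X)=\{(u,s):f_e(s)\in X\}\cup\{(u',s'):s'\notin X\}.$$

Call $T\subseteq\Omega$ a *cover* if it meets all these sets, and call $|T|/|\Omega|$ its density. A labelling that satisfies all edges is a cover of density $1/\ell$.

If at most a fraction $\eta$ of the edges can be satisfied, then every cover $T$ has density greater than $g/\ell$. Indeed, taking $X=\{s':(u',s')\in T\}$ shows that $T$ contains a satisfying pair of labels for each edge. Suppose the density is at most $g/\ell$. Then on each side at most a quarter of the vertices have more than $8g$ labels in $T$. By regularity, at least half of the edges have at most $8g$ labels at both ends. Choosing labels at random from $T$ satisfies an expected fraction at least $1/(128g^2)>\eta$ of the edges, a contradiction.

Now put an expander on $\Omega$, and let $t=\lfloor\varepsilon\ell\rfloor$, so that $t-1\ge\varepsilon\ell/2$. The assignment problem is as follows.

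- The machines are the walks with $t$ vertices. Thus $m=|\Omega|d_0^{t-1}$.
- There is a small job for each set $H(e,X)$ and each way of choosing, for every point of that set, a walk through the point. The chosen walks are the machines *of* this job. Let $Q$ be the number of small jobs.
- Every machine has capacity $Q$. A small job has size 1 on its own machines and size $Q+1$ elsewhere.
- There are $m-\lfloor tm/\ell\rfloor\ge(1-\varepsilon)m$ large jobs, of size $Q$ on every machine.

There are at most $d2^\ell m$ sets $H(e,X)$. Each has at most $2\ell$ points, and each point lies on at most $td_0^{t-1}$ walks. Hence

$$\frac nm\le1+d\,2^\ell\,(td_0^{t-1})^{2\ell}\le\exp(\varepsilon^{-C_1})$$

for a suitable $C_1$, because $d$ and $\ell$ are bounded by a polynomial in $1/\varepsilon$. For fixed $\varepsilon$ the construction takes polynomial time.

Suppose that all edges can be satisfied, and let $T$ be a cover of density $1/\ell$. Each position of a uniformly random walk is uniformly distributed, so at most $\lfloor tm/\ell\rfloor$ walks meet $T$. Every small job has one of these among its machines. We place the small jobs there and the large jobs on the remaining machines. This is case (a).

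Suppose next that at most a fraction $\eta$ of the edges can be satisfied. Call a set of machines *independent* if there is no small job all of whose machines belong to it. Given an independent set, let $T$ consist of the points visited by none of its walks. Then $T$ is a cover. Otherwise we could choose a walk from the independent set through every point of some $H(e,X)$, and this choice would be a small job. So $T$ has density $\beta>g/\ell$.

Let $W$ be the transition matrix of the expander, $J$ the matrix with all entries $1/|\Omega|$, and $P$ the projection on the coordinates outside $T$. In the spectral norm, $\|2W-J\|\le1$ and $\|PJP\|=1-\beta$. Hence $\|PWP\|\le1-\beta/2$, and the fraction of walks that avoid $T$ is at most

$$(1-\beta/2)^{t-1}\le\exp(-g\varepsilon/4)=\exp(-1/\varepsilon)<\varepsilon .$$

Every independent set therefore has fewer than $\varepsilon m$ machines.

Consider any partial assignment, and let $I$ be the set of machines that hold a large job. A small job whose machines all lie in $I$ is unassigned. Deleting one machine of each such job from $I$ leaves an independent set, so more than $|I|-\varepsilon m$ small jobs are unassigned. At least $(1-\varepsilon)m-|I|$ large jobs are unassigned as well. Adding these numbers gives case (b). ∎

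Take $\varepsilon=(\ln k)^{-1/C_1}$ and $\alpha'=1/(2C_1)$. It follows that, for each large fixed $k$, it is NP-hard to leave at most $m-m/(\ln k)^{\alpha'}$ jobs in feasible instances with $n\le km$.

The theorem also applies to split jobs, since discarding them from a fractional solution leaves a partial assignment. Unless P = NP, no system of additional constraints and variables that can be constructed and solved in polynomial time can replace the bound $m$ of [4] by a fixed smaller multiple of $m$.

## 4. EXTENSIONS AND COMMENTS

The estimate (9) compares the rounded solution with the value of the configuration relaxation. In any such comparison, the saving must decrease as a power of the number of jobs per machine.

**Theorem 3**

*For every integer $L\ge2$ there is an instance with zero costs, $m=L+2$ and $n\le2L^2m$, in which the configuration relaxation has value $n$, but every partial assignment leaves at least $m-3$ jobs unassigned.*

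**Proof**

Put $R=2L^2$. There are groups $J_0,\dots,J_L$ of $R$ jobs each, and $L-1$ extra jobs. The machines are as follows, and jobs not mentioned do not fit.

- Machine 0 has capacity $R-2L$ and accepts the jobs of $J_0$ with size 1.
- Machine $i$, for $1\le i\le L$, has capacity $R+1$. It accepts the jobs of $J_{i-1}$ with size $1+1/R$, and the jobs of $J_i$ and the extra jobs with size 1.
- Machine $L+1$ has capacity $2L$ and accepts the jobs of $J_L$ with size 1.

In the relaxation, let machine $i\in\{1,\dots,L\}$ take $J_{i-1}$ with probability $1/L$. Otherwise let it take $J_i$ and a uniformly random extra job. Fill machines 0 and $L+1$ with uniformly random subsets of their groups. Every job is then covered exactly once.

Now consider a partial assignment. If every machine $i\in\{1,\dots,L\}$ holds a job of $J_{i-1}$, then each of them holds at most $R$ jobs. At most $(L+1)R$ jobs are then assigned, and at least $L-1$ are left.

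If some machine $i\in\{1,\dots,L\}$ holds no job of $J_{i-1}$, then the $iR$ jobs of $J_0,\dots,J_{i-1}$ can only be on machines $0,\dots,i-1$. These hold at most

$$R-2L+(i-1)(R+1)\le iR-L-1$$

jobs. In both cases at least $L-1=m-3$ jobs are unassigned. ∎

Disjoint copies of this instance show that, for $k=2L^2$ and arbitrarily large $m$, the additive gap of the configuration relaxation can exceed $m-5m/\sqrt k$ on instances with $n\le km$.

We have not determined the exact order of the fraction of $m$ that can be saved in polynomial time. For large $m$ it is at least of order $k^{-9}$, and for large $k$ it is at most $(\ln k)^{-\alpha'}$ unless P = NP. By Theorem 3, a saving of larger order than $k^{-1/2}$ would require a stronger bound on $n^*$ than the configuration relaxation provides. The constants in Theorem 1 were not optimized and are too small to be of computational use.

Finally, Theorem 1 counts unassigned jobs. It does not assert that these jobs fit fractionally into the remaining capacity, as the split jobs of [4] do. Theorem 2 holds for both counts.
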